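\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}

\begin{document}

\title{How many death counts determine an epidemic? The exact number for the SEIRD model and the breakdown with three infected stages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Petrica and Popescu proved that five daily values of the cumulative number of deaths, together with the documented initial numbers of infected and recovered, determine a SIRD epidemic with under-reporting. We solve the corresponding problem for models with latent stages. Throughout, the parameters are constant and the counts are exact.

For the SEIRD model we prove that the deaths at any ten times determine the whole death curve, for all positive values of the rates. With the two documented initial counts they determine all parameters, including the reported fraction, once it is known which of the latent and infectious periods is longer.

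The number ten is optimal for every observation schedule, although the curve depends on only seven constants. For any nine times there are two epidemics which produce the same data and whose reported fractions differ by an arbitrarily large factor.

More generally, one finite number of counts determines the death curve in all mass-action models with one susceptible class, permanent immunity and two infected compartments. With three or more stages no number suffices at arbitrary times. An outbreak which infects almost everybody and one which infects almost nobody can have the same death toll at infinitely many times.
\end{abstract}

\section{Introduction}

During an epidemic most infections may go unrecorded, while deaths are counted comparatively well. Compartmental models are therefore often fitted to a short series of death counts. Before any fitting method is chosen, one should know whether such a series singles out one epidemic.

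\subsection{Identification from death counts}

The compartmental approach goes back to Kermack and McKendrick \cite{km}. The theory of structural identifiability asks whether the parameters of a model can be read from its output when the output is known on a whole interval of time. There are general algorithms for this question (Hong et al.\ \cite{hong}), and large families of epidemic models have been examined (Massonis et al.\ \cite{massonis}; Dankwa et al.\ \cite{dankwa}). For the SEIR model it is known that the output may leave the two stage rates interchangeable; see \cite{alsammani,cfvy} for recent accounts.

Much less is known about finitely many observations. The theorem of Sontag \cite{sontag}, preceded by Aeyels \cite{aeyels}, says that $2r+1$ generically chosen measurements are enough for an analytic model with $r$ unknowns. For the SEIRD death curve this means fifteen generic times. It gives no guarantee for a prescribed schedule, such as consecutive days.

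The closest work to ours is that of Petrica and Popescu \cite{pp}. They considered the SIRD model in which only a fraction $\alpha$ of the infected and recovered is documented. By writing time as a function of the number of deaths and applying Rolle's theorem, they showed that five daily counts and two documented initial values determine all parameters. This makes the map from data to parameters well defined. They learn this map with neural networks, and they suggest using the method for other compartmental models.

\subsection{The main ideas of this paper}

We ask how far the uniqueness behind this method extends. Let $N_n$ be the least number of death counts which determine the death curve of a model with $n$ successive infected stages, whatever the rates, the initial state and the observation times. The answer is
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
Model & SIRD ($n=1$) & SEIRD ($n=2$) & $n\ge3$\\ \hline
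$N_n$ & $5$ (see \cite{pp}) & $10$ & $\infty$\\ \hline
\end{tabular}
\end{center}

The argument of \cite{pp} uses the fact that the SIRD death rate is an elementary function of the number of deaths. With a latent stage, the death rate solves an Abel equation, and no such formula is available. We keep the change of variable from \cite{pp} and eliminate the two unknown solutions by applying Rolle's theorem along them, which is Khovanskii's method \cite{kh}. This quickly shows that twelve counts suffice. Passing from twelve to ten is the main difficulty. It uses the special form of the function left by the elimination, and also the signs of the rates. The same elimination, run backwards, produces the examples with nine equal counts.

With three stages the epidemic can approach its final state with a damped oscillation superposed on the main decay. If the main decay is matched by a second epidemic, the two death curves cross forever.

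Section~\ref{s:models} introduces the models and states the results for SEIRD. Section~\ref{s:other} treats other compartmental models, and Section~\ref{s:disc} discusses the limitations. The proofs are in Appendices 1--3.

\section{The SIRD and SEIRD models}\label{s:models}

An infected person passes through $n-1$ latent stages $E_1,\dots,E_{n-1}$, becomes infectious, and then recovers or dies. For $n\ge2$ the proportions of the population satisfy
\begin{equation}\label{e:model}
\begin{cases}
\dot S=-\beta SI,\\
\dot E_1=\beta SI-\sigma_1E_1,\\
\dot E_j=\sigma_{j-1}E_{j-1}-\sigma_jE_j\qquad(2\le j\le n-1),\\
\dot I=\sigma_{n-1}E_{n-1}-\gamma I,\\
\dot R=\gamma_1I,\qquad \dot D=\gamma_2I,
\end{cases}
\end{equation}
where $\gamma=\gamma_1+\gamma_2$. The case $n=2$ is the SEIRD model, for which we write $E=E_1$ and $\sigma=\sigma_1$. The SIRD model is the case $n=1$, with $\dot I=\beta SI-\gamma I$. As in \cite{pp}, the documented infected and recovered are
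\[
\tilde I=\alpha I,\qquad \tilde R=\alpha R .
\]

By an \emph{epidemic} we mean a choice of positive rates, of $\alpha\in(0,1]$, and of nonnegative initial proportions with sum $1$ and with $S_0,I_0>0$. Then $I(t)>0$ for all $t\ge0$, so the \emph{death curve} $D$ is strictly increasing. When two epidemics are compared, the second carries hats.

Our main result is proved in Appendix 1.

\begin{theorem}\label{t:ten}
If the death curves of two SEIRD epidemics agree at ten distinct times, then they agree at all times, and $\{\sigma,\gamma\}=\{\hat\sigma,\hat\gamma\}$. If moreover the epidemics have the same $\tilde I_0,\tilde R_0$, and the two stage rates are in the same order, then they have the same $\alpha,\beta,\sigma,\gamma_1,\gamma_2$ and the same initial state.

An SEIRD death curve and a SIRD death curve agree at no more than seven times.
\end{theorem}

Thus $D(0),D(1),\dots,D(9)$ decide between the SIRD and SEIRD models and determine all future deaths. No genericity and no bound on the rates is assumed. The next result, proved in Appendix 2, shows that no choice of the observation times allows a smaller number.

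\begin{theorem}\label{t:nine}
Let $0\le t_1<\dots<t_9$ and $M>1$. There are two SEIRD epidemics with $\sigma<\gamma$ and $\hat\sigma<\hat\gamma$, with the same $\tilde I_0,\tilde R_0$ and with different death curves, such that
\[
D(t_i)=\hat D(t_i)\quad(1\le i\le9),\qquad \alpha>M\hat\alpha .
\]
\end{theorem}

The SIRD model behaves differently. Its death curves form a family with five independent constants, so four counts cannot suffice, by invariance of domain, and five do. The SEIRD curves have seven constants, and three more counts are needed.

\medskip
\noindent The guiding idea: Write the death rates of the two epidemics as functions $p(x)$ and $q(x)$ of the number $x$ of deaths so far. Between two equal counts there is a point where $p=q$. Between two such points there is, in the main case, a point where $p$ meets an explicit function $h$. Between two of those there is a zero of an explicit exponential polynomial $K$. Hence ten equal counts force seven zeros of $K$. We show that $K$ has at most six zeros, except in one configuration, and that this configuration cannot arise from ten equal counts when the rates are positive.

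\medskip
The method of \cite{pp} approximates an extension of the map from data to parameters. Theorem~\ref{t:ten} implies that for SEIRD this map is also stable.

\begin{corollary}\label{c:lip}
Fix $0\le t_1<\dots<t_{10}$ and a compact set of SEIRD epidemics on which $\sigma-\gamma$ has a fixed nonzero sign. On this set, the parameters and the initial state are a Lipschitz function of $(\tilde I_0,\tilde R_0,D(t_1),\dots,D(t_{10}))$. This function has a Lipschitz extension to $\R^{12}$.
\end{corollary}

\section{Other compartmental models}\label{s:other}

The existence of a finite number is not special to SEIRD. A mass-action model with one susceptible class, permanent immunity and two infected compartments $Z=(Z_1,Z_2)^{\mathsf T}$ has the form
\begin{equation}\label{e:two}
\dot S=-S\,\ell Z,\qquad \dot Z=(S\,\ell Z)\,e+\Gamma Z,\qquad \dot D=\mu Z .
\end{equation}
Here $\ell,\mu$ are nonnegative row vectors and $e$ is a nonnegative column vector. The matrix $\Gamma$ has nonnegative off-diagonal entries and negative eigenvalues. We assume $S(0)>0$, $Z(0)\ge0$ and $\ell Z(0)>0$. This covers presymptomatic transmission, an asymptomatic branch, and an isolated or hospitalized class.

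\begin{theorem}\label{t:two}
There is an absolute constant $N_*$ such that two death curves of models of the form \eqref{e:two}, possibly with different coefficients, are identical if they agree at $N_*$ times.
\end{theorem}

One more stage destroys this property. The failure occurs for complete outbreaks started from a small seed, and the two outbreaks can have very different sizes.

\begin{theorem}\label{t:three}
Let $n\ge3$.
\begin{enumerate}
\item[(a)] For every $\eta\in(0,1/2)$ there are two epidemics \eqref{e:model} with $n$ stages and the same $\tilde I_0$, both starting with $R_0=D_0=0$ and $S_0>1-\eta$, with the following properties. The first eventually infects a proportion greater than $1-\eta$ of the population, and the second a proportion less than $\eta$. Their death curves are different, but agree at an infinite sequence of times $t_j$ with $t_{j+1}-t_j\to1$.
\item[(b)] There is a constant $C_n$ such that two different death curves of $n$-stage epidemics with all rates at most $L$ agree at no more than $C_n(1+LH)$ times in $[0,H]$.
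\end{enumerate}
\end{theorem}

Part (b) follows from a standard finiteness theorem. Part (a) shows that its linear growth in $H$ cannot be improved, whereas for $n\le2$ neither $L$ nor $H$ plays any role. Both theorems are proved in Appendix 3.

\section{Discussion and Conclusions}\label{s:disc}

The uniqueness on which short-window estimation rests survives the addition of a latent period, but the number of death counts required doubles. One week of daily deaths is enough for SIRD and is not enough for SEIRD. Counting the unknown constants gives the wrong answer. With three or more stages, any guarantee must restrict the observation times or the class of epidemics.

The results have limitations. They concern constant parameters and exact counts, and we do not estimate the Lipschitz constant in Corollary~\ref{c:lip}, which may be very large. Theorem~\ref{t:nine} is a worst-case statement, and in its examples the rates are small compared with the inverse length of the window. In Theorem~\ref{t:three}(a) the times $t_j$ depend on the two epidemics and are only asymptotically equally spaced. We do not know whether, for $n\ge3$, a fixed number of exactly equally spaced counts suffices without a bound on the rates.

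\section{Appendix 1}

This appendix contains the proofs of Theorem~\ref{t:ten} and Corollary~\ref{c:lip}.

\subsection{Reduction to one equation}

For an SEIRD epidemic put
\[
a=\sigma+\gamma,\qquad b=\sigma\gamma,\qquad d=\beta/\gamma_2,\qquad c=\sigma\gamma_2S_0e^{dD_0}.
\]
The equations for $D$, $I$ and $S$ give
\begin{equation}\label{e:state}
\gamma_2I=\dot D,\qquad \sigma\gamma_2E=\ddot D+\gamma\dot D,\qquad \sigma\gamma_2S=ce^{-dD}.
\end{equation}
The quantity $k=\sigma\gamma_2(S+E+I)+bD$ is constant. Hence $x=D$ solves
\begin{equation}\label{e:x}
\ddot x+a\dot x=f(x),\qquad f(x)=k-bx-ce^{-dx},\qquad a,b,c,d>0 .
\end{equation}
The seven constants of the curve are $a,b,c,d,k,x(0),\dot x(0)$. Since the proportions add up to $1$ and $R_0=I_0\tilde R_0/\tilde I_0$, we also have
\begin{equation}\label{e:rec}
\gamma_2(1-D_0)=\frac{k-bD_0}{\sigma}+\frac{\tilde R_0}{\tilde I_0}\dot D(0),\qquad
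\alpha=\frac{\gamma_2\tilde I_0}{\dot D(0)},\qquad \beta=d\gamma_2 .
\end{equation}

\begin{proposition}\label{p:main}
Let $x$ and $\hat x$ solve two equations of the form \eqref{e:x} on an interval on which both have positive derivative. If they agree at ten distinct times, then $x=\hat x$ and the two equations have the same coefficients.
\end{proposition}

This implies the first two assertions of Theorem~\ref{t:ten}. Indeed, $a$ and $b$ determine $\{\sigma,\gamma\}$. Once the order is fixed, \eqref{e:rec} and \eqref{e:state} give the remaining parameters and the initial state.

\subsection{Three applications of Rolle's theorem}

Let $\N(w)$ be the number of zeros of an analytic function $w$ on its interval of definition, counted with multiplicity, with $\N(0)=\infty$. We say that $v$ is obtained from $w$ by a \emph{step} if $v=\varphi\,(w'+\psi w)$, where $\varphi,\psi$ are analytic and $\varphi$ does not vanish. Rolle's theorem for $w\exp\int\psi$ shows that $v$ has a zero strictly between any two distinct zeros of $w$, and that
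\[
\N(w)\le\N(v)+1 .
\]
In particular, write $\partial=d/dx$. A nonzero function annihilated by a product of $j$ factors $\partial+\lambda$, with $\lambda$ real, has at most $j-1$ zeros.

Extend $x$ to the largest time interval on which it exists and $\dot x>0$. Let $J$ be its range, $t(x)$ its inverse, and $p(x)>0$ its velocity as a function of position. Define $\hat J$, $\hat t$ and $q$ in the same way from $\hat x$. Then
\[
pp'+ap=f,\qquad qq'+\hat aq=\hat f .
\]
Put $T=t-\hat t$ on $J\cap\hat J$ and $\Delta=a-\hat a$. The hypothesis of Proposition~\ref{p:main} says that $T$ has ten distinct zeros. We have the two steps
\begin{equation}\label{e:s12}
-pq\,T'=p-q,\qquad p\,(p-q)'+\frac{\hat f}{q}\,(p-q)=f-\hat f-\Delta p .
\end{equation}
For any analytic function $h$ on $\R$ we have a third step, valid on all of $J$:
\begin{equation}\label{e:s3}
p\,(p-h)'+(a+h')(p-h)=-K,\qquad K=hh'+ah-f .
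\end{equation}

Suppose first that $\Delta=0$. If $f\ne\hat f$, then $\N(f-\hat f)\le3$ and so $\N(T)\le5$, which is excluded. Thus $f=\hat f$. Then $p-q$ has a zero and solves a homogeneous linear equation, so $p=q$ and $T=0$. This is the conclusion of the proposition.

It remains to rule out $\Delta\ne0$. Choose $h=(f-\hat f)/\Delta$. The last expression in \eqref{e:s12} is then $-\Delta(p-h)$, and so
\begin{equation}\label{e:count}
\N(T)\le\N(p-h)+2\le\N(K)+3 .
\end{equation}
If $d=\hat d$, then $K$ is a combination of $1,x,e^{-dx},xe^{-dx},e^{-2dx}$. It is not zero: if $h$ is affine it contains the term $ce^{-dx}$, and otherwise it contains a nonzero multiple of $e^{-2dx}$. Hence $\N(T)\le7$, which is excluded.

The same computation proves the last assertion of Theorem~\ref{t:ten}. The velocity of a SIRD curve is $h=A-\hat\gamma x-Ce^{-\hat dx}$ with $\hat\gamma,C,\hat d>0$. For this $h$, the function $K$ is a combination of $1,x,e^{-dx},e^{-\hat dx},xe^{-\hat dx},e^{-2\hat dx}$, and the coefficient of $xe^{-\hat dx}$ is not zero. So $\N(T)\le\N(p-h)+1\le\N(K)+2\le7$.

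\subsection{The zeros of $K$}\label{ss:K}

We are left with $\Delta\ne0$ and $d\ne\hat d$. After exchanging the two curves and rescaling $x$, we may assume $d=1$ and $\hat d=m>1$. Put
\[
\delta=m-1,\qquad s=\operatorname{sign}\Delta,\qquad X=\frac{c\,e^{-x}}{|\Delta|},\qquad Y=\frac{\hat c\,e^{-mx}}{|\Delta|},\qquad z=\frac{m^2Y}{X}.
\]
Then $z'=-\delta z$, so $z$ decreases from $\infty$ to $0$. With $A=(k-\hat k)/\Delta$ and $B=(\hat b-b)/\Delta$ we have
\begin{equation}\label{e:K}
h=A+Bx-s(X-Y),\qquad K=k_0+k_1x+UX+VY-X^2+(1+m)XY-mY^2,
\end{equation}
where
\begin{equation}\label{e:coef}
\begin{aligned}
k_0&=A(B+a)-k, & k_1&=B^2+aB+b,\\
U&=s(A+Bx-B-\hat a),\qquad & V&=s\bigl(B+a-m(A+Bx)\bigr).
\end{aligned}
\end{equation}
Let $G=\partial(\partial+1)(\partial+m)K$. Applying this operator to each term gives
\begin{align}
G&=mk_1-\delta sB\,X(1+z)+X^2P(z),\label{e:G}\\
G'&=X(1+mz)\,(\delta sB-\Lambda),\qquad \Lambda=\frac{X\,Q(z)}{1+mz},\label{e:G'}
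\end{align}
with the quadratic polynomials
\[
P(z)=2(2-m)-\frac{(1+m)^2}{m}z+\frac{2(2m-1)}{m}z^2,\qquad
Q(z)=4(2-m)-\frac{(1+m)^3}{m}z+4(2m-1)z^2 .
\]
The function $\Lambda$ tends to $0$ as $z\to0$ and to $+\infty$ as $z\to\infty$. Its derivative in $x$ is
\begin{equation}\label{e:Pi}
\Lambda'=-\frac{X\,\Pi(z)}{(1+mz)^2},\qquad \Pi(z)=\pi_0+\pi_1z+\pi_2z^2+\pi_3z^3,
\end{equation}
where
\[
\pi_0=4(2-m),\quad \pi_1=3m^3-19m^2+13m-1,\quad \pi_2=-m^3+13m^2-19m+3,\quad \pi_3=4m^2(2m-1).
\]

We claim that for $m\ge2$ the cubic $\Pi$ has exactly one positive root, and that it is simple. For $2\le m\le11$ we have $\pi_2=3+3m+m(m-2)(11-m)>0$. Also $\pi_0<0$, except at $m=2$, where $\pi_0=0$ and $\pi_1=-27$. So the coefficients change sign exactly once, and Descartes' rule applies. For $m>11$ we have $\pi_1,\pi_3>m^3$ and $\pi_2>-m^3$. Then $\Pi'(z)>m^3(1-2z+3z^2)>0$ for $z>0$, while $\Pi(0)<0$. The claim follows.

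For $m\ge2$ we therefore have $\N(G')\le2$ and $\N(K)\le6$. By \eqref{e:count}, $\N(T)\le9$, which is excluded.

\subsection{The remaining configuration}

Let $1<m<2$. Now $\pi_0,\pi_3>0$, so $\Pi$ has a negative root and at most two positive ones. Hence $\N(G')\le3$.

The function $G'$ is obtained from $T$ by seven steps, and $T$ has ten distinct zeros. So each step loses exactly one zero, all the zeros are simple, and the zeros of successive functions interlace. This holds in whichever order the factors $\partial,\partial,\partial+1,\partial+m$ are applied to $K$. We name the zeros, in increasing order, as follows:
\[
y_1,\dots,y_8\ \text{ for } p-h \text{ on } J,\qquad v_1,\dots,v_5\ \text{ for } K'',\qquad g_1,\dots,g_4\ \text{ for } G,\qquad \xi_1,\xi_2,\xi_3\ \text{ for } G'.
\]
After $j$ steps, the $i$-th zero lies to the left of the $(i+j)$-th zero of the starting function. Thus
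\begin{equation}\label{e:inter}
g_2<y_6,\qquad \xi_2<v_4,\qquad g_i<\xi_i<g_{i+1}.
\end{equation}
As $x\to-\infty$ the terms in $Y^2$ dominate, so there $K<0$, $K''<0$ and $G>0$. Counting sign changes, we get
\begin{equation}\label{e:signs}
K(y_1)<0,\qquad K'''(v_4)<0,\qquad \{G<0\}=(g_1,g_2)\cup(g_3,g_4).
\end{equation}

We next locate $\xi_2$ and $\xi_3$. We have $Q(0)>0$ and
\[
m(2m-1)\,Q\Bigl(\frac1{2m-1}\Bigr)=-\delta^2(9m+1)<0 .
\]
So $Q$ has two positive roots $z_-<z_+$, and
\[
z_-<\frac1{2m-1}<\frac1m .
\]
As a function of $z$, $\Lambda$ vanishes at $0,z_-,z_+$ and has at most two positive critical points. It therefore rises from $0$, falls to a negative minimum, and rises again. A level taken three times must be positive, and its two smallest preimages lie in $(0,z_-)$. By \eqref{e:G'},
\begin{equation}\label{e:loc}
sB>0,\qquad z(x)<z_-\quad\text{for all }x\ge\xi_2 .
\end{equation}

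The vertex of $P$ is at $(1+m)^2/(4(2m-1))>z_-$, so $P$ decreases on $[0,z_-]$. Moreover,
\[
2P(z)-Q(z)=\frac{\delta z}{m}\bigl[(1+m)^2-4(2m-1)z\bigr].
\]
At $z=z_-$ the bracket exceeds $(1+m)^2-4=\delta(m+3)$. Hence
\begin{equation}\label{e:P}
P(z)\ge\frac{\delta^2(m+3)}{2m}\,z_->0\qquad(0\le z\le z_-).
\end{equation}
Finally, $G(\xi_3)<0$ by \eqref{e:inter} and \eqref{e:signs}, that is,
\begin{equation}\label{e:k1}
mk_1<\delta sB\,X(1+z)-X^2P(z)\qquad\text{at }x=\xi_3 .
\end{equation}
We now reach a contradiction for each sign of $\Delta$.

\medskip
\noindent\emph{The case $s=-1$.} Let $x_*$ be the point where $z=1$. By \eqref{e:loc}, $x_*<\xi_2$. The function $X(1+z)$ is decreasing, so \eqref{e:P} and \eqref{e:k1} give $mk_1<\delta sB\,X(1+z)$ at $x_*$. Therefore
\[
G(x_*)<X^2P(1)=-\frac{3\delta^2}{m}X^2<0 .
\]
Since $x_*<\xi_2<g_3$, it follows that $x_*<g_2<y_6$. Thus $p-h$ has three zeros $y_6,y_7,y_8$ to the right of $x_*$, where $h''=X(1-z)>0$. This is impossible if $p''<0$ on $J$, which we now prove.

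By \eqref{e:s3} and \eqref{e:signs}, $(p-h)'(y_1)>0$. So $0<p<h$ on the part of $J$ to the left of $y_1$. Since $h\to-\infty$ as $x\to-\infty$, this part of the orbit $(x,\dot x)$ is bounded. Going backwards in time, either $\dot x$ reaches $0$ at a finite time, or the solution exists for all negative times with bounded derivatives. Put
\[
W=\dot x\,\dddot x-\ddot x^{\,2}=p^3p'' .
\]
In both cases $e^{at}W$ has a nonpositive limit at the left end of the time interval. Differentiating \eqref{e:x} twice gives
\[
\dot W+aW=f''(x)\,\dot x^3<0 .
\]
Hence $W<0$ throughout, and so $p''<0$.

\medskip
\noindent\emph{The case $s=1$.} Now $B>0$. Put $\rho=mz_-\in(0,1)$. We bound $B+a$ from both sides.

Maximize the right side of \eqref{e:k1} over $X$, and use \eqref{e:P} and $(1+z)^2\le(1+1/m)^2\le(m+3)/m$. This gives
\[
k_1<\frac{\delta^2B^2(1+z)^2}{4mP(z)}\le\frac{B^2}{2\rho}.
\]
Since $k_1=B(B+a)+b$ and $b>0$, we obtain
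\begin{equation}\label{e:upper}
B+a<\frac{B}{2\rho}.
\end{equation}

For the opposite bound, differentiate \eqref{e:K}:
\begin{align*}
K''/X&=U-2B+z(V+2B)-X\Bigl(4-\frac{(1+m)^3}{m^2}z+\frac4mz^2\Bigr),\\
K'''/X&=3B-U-mz(V+3B)+X\Bigl(8-\frac{(1+m)^4}{m^2}z+8z^2\Bigr).
\end{align*}
The following combination eliminates $A$:
\begin{equation}\label{e:comb}
\frac{(1-m^2z)K''+(1-mz)K'''}{X}=-\delta z\,(mU+V)+B\bigl[(1-mz)^2+2\delta^2z\bigr]+X\,C(z),
\end{equation}
where $mU+V=a-m\hat a-\delta B<a$ and
\[
C(z)=(1-mz)Q(z)+\delta\Bigl[4-\Bigl(m^2+3m+11-\frac3m\Bigr)z^2+8mz^3\Bigr].
\]
We have $m^2+3m+11-3/m=4+8m+\delta^2(m-3)/m<4+8m$. So the last bracket is at least $4(1-z)(1+z-2mz^2)$, which is nonnegative for $0\le z\le1/m$. Thus $C\ge0$ on $[0,z_-]$.

Evaluate \eqref{e:comb} at $v_4$. There $z<z_-$ by \eqref{e:inter} and \eqref{e:loc}, and the left side is negative by \eqref{e:signs}. Hence
\[
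a>\frac{B(1-mz)^2}{\delta z}>\frac{B(1-mz)^2}{mz}>\frac{B(1-\rho)^2}{\rho}.
\]
Consequently $B+a>B(1-\rho+\rho^2)/\rho\ge3B/(4\rho)$, which contradicts \eqref{e:upper}. This completes the proof of Proposition~\ref{p:main} and of Theorem~\ref{t:ten}. \qed

\subsection{Proof of Corollary~\ref{c:lip}}

Let $\Theta$ be the open set of all $\theta=(a,b,c,d,k,x(0),\dot x(0))$ for which the solution $x_\theta$ of \eqref{e:x} exists and has positive derivative on $[0,t_{10}]$. By Proposition~\ref{p:main}, the map $\theta\mapsto(x_\theta(t_i))_{i\le10}$ is injective. We show that it is an immersion.

Let $y$ be the derivative of $x_\theta$ in a nonzero direction, and let $a_1,f_1$ be the corresponding derivatives of $a,f$. Then $f_1$ is a combination of $1,x,e^{-dx},xe^{-dx}$, and
\[
\ddot y+a\dot y-f'(x)y=f_1(x)-a_1\dot x .
\]
Suppose that $y\equiv0$, so that $f_1=a_1p$. If $a_1=0$, then $f_1=0$ and the direction is zero. If $a_1\ne0$, then $p$ is a combination of the same four functions. The terms in $e^{-2dx}$ in $pp'+ap=f$ force $p$ to be affine, which contradicts $c>0$. Hence $y\not\equiv0$.

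Suppose that $y$ vanishes at all the $t_i$. The positive function $\dot x$ is also a directional derivative of $x_\theta$. For one choice of sign and small $\varepsilon>0$, passing to $y\pm\varepsilon\dot x$ splits at least half of the zeros of even order into two sign changes, and keeps a sign change near each zero of odd order. So some directional derivative has ten sign changes on an interval slightly larger than $[0,t_{10}]$. A small move in that direction gives a different solution which meets $x_\theta$ ten times. This contradicts Proposition~\ref{p:main}.

An injective immersion has a Lipschitz inverse on the image of any compact set. When $\sigma-\gamma$ has a fixed nonzero sign, \eqref{e:state} and \eqref{e:rec} express the parameters and the initial state as smooth functions of $(\theta,\tilde I_0,\tilde R_0)$. This proves the Lipschitz property. The extension is given by McShane's theorem \cite{mcshane}, applied to each coordinate. \qed

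\section{Appendix 2}

Here we prove Theorem~\ref{t:nine}. We construct two solutions whose difference has a zero of order nine, and then split this zero. We use the formulas of Subsection~\ref{ss:K} with $s=1$, a fixed $m>\max(M,2)$, and $X=e^{-x}$, $Y=\eta e^{-mx}$.

\medskip
\noindent\emph{A zero of order six for $K$.} Write $U=u+Bx$ and $V=v-mBx$. Regard $K$ in \eqref{e:K} as depending on six free parameters $(k_0,k_1,u,v,B,\eta)$, with $\eta>0$.

Let $z_*$ be the simple positive root of $\Pi$. Since $\Lambda$ is negative for small $z>0$, its only critical point is a negative minimum. Choose $\eta=z_*/m^2$, so that this point is $x=0$, and choose $B=\Lambda(0)/\delta<0$. By \eqref{e:G'}, $G'(0)=G''(0)=0$. By \eqref{e:Pi} and the simplicity of $z_*$, the map $(B,\eta)\mapsto(G'(0),G''(0))$ has an invertible derivative there.

The parameters $k_0,k_1,u,v$ do not affect $G'$. They multiply $1,x,X,Y$, whose Wronskian is not zero. So we can choose them to make $K^{(j)}(0)=0$ for $j\le3$. Since $G'=\partial^2(\partial+1)(\partial+m)K$, the vector $(K^{(j)}(0))_{0\le j\le5}$ now vanishes, and its derivative in the six parameters is invertible.

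\medskip
\noindent\emph{The two equations.} Given these parameters and a number $A$, define
\begin{align*}
a&=mA-B+v, & b&=k_1-B^2-aB, & k&=A(B+a)-k_0, & c&=a-\hat a, & d&=1,\\
\hat a&=A-B-u, & \hat b&=k_1-B^2-\hat aB, & \hat k&=A(B+\hat a)-k_0, & \hat c&=\eta(a-\hat a), & \hat d&=m .
\end{align*}
By \eqref{e:coef}, these produce the chosen $K$, with $h=A+Bx-X+Y$. Because $B<0$, all these coefficients are positive when $A$ is large.

For large $A$ the polynomials $\lambda^2-a\lambda+b$ and $\lambda^2-\hat a\lambda+\hat b$ have positive roots $\sigma<\gamma$ and $\hat\sigma<\hat\gamma$. As $A\to\infty$,
\[
\sigma,\hat\sigma\to-B,\qquad \gamma,\hat\gamma\to\infty,\qquad k/\hat k\to m,
\]
while $h'(0)$ does not depend on $A$. Fix $A$ so large that
\begin{equation}\label{e:open}
h(0)>0,\qquad h'(0)+\min(\gamma,\hat\gamma)>0,\qquad \frac{\hat\sigma k}{\sigma\hat k}>M .
\end{equation}

\medskip
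\noindent\emph{Splitting the zero.} Add the three parameters $p(0)$, $q(0)$ and $T(0)$, and normalize time by $x(0)=0$. This gives a nine-dimensional parameter $\theta$. Let $\theta_*$ be its value with the six parameters chosen above, $p(0)=q(0)=h(0)$ and $T(0)=0$. The vector
\[
\Xi(\theta)=\bigl(T,\ p-q,\ p-h,\ K,\ K',\dots,K^{(5)}\bigr)\big|_{x=0}
\]
vanishes at $\theta_*$ and has an invertible derivative there.

By \eqref{e:s12} and \eqref{e:s3}, $\Xi$ is obtained from $(T^{(j)}(0))_{0\le j\le8}$ by an invertible triangular matrix which is analytic in $\theta$. The same holds for the first nine Taylor coefficients of $F_\theta(t)=T(x(t))$, since $\dot x(0)>0$. So these coefficients also vanish at $\theta_*$ and have an invertible derivative.

Consider the nine divided differences
\[
F_\theta[\varepsilon t_1,\dots,\varepsilon t_j],\qquad 1\le j\le9 .
\]
They are analytic in $(\theta,\varepsilon)$ near $(\theta_*,0)$, and for $\varepsilon=0$ they are those Taylor coefficients. The implicit function theorem gives $\theta(\varepsilon)\to\theta_*$ at which they all vanish. For small $\varepsilon>0$ this means that $x(\varepsilon t_i)=\hat x(\varepsilon t_i)$ for $1\le i\le9$.

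\medskip
\noindent\emph{The two epidemics.} For small $\kappa>0$ put
\[
D(t)=\kappa\bigl(1+x(\varepsilon t)\bigr),\qquad \hat D(t)=\kappa\bigl(1+\hat x(\varepsilon t)\bigr).
\]
These solve equations of the form \eqref{e:x}, with stage rates $\varepsilon\sigma<\varepsilon\gamma$ and $\varepsilon\hat\sigma<\varepsilon\hat\gamma$. For each of them take $R_0=\tilde R_0=0$, define $\gamma_2$ and $\beta$ by \eqref{e:rec}, and define $S,E,I$ by \eqref{e:state}. Differentiating \eqref{e:x} shows that \eqref{e:model} holds, and the initial proportions add up to $1$.

At $\theta_*$ we have $p'(0)=q'(0)=h'(0)$, and $\ddot x+\gamma\dot x=p(p'+\gamma)$. So \eqref{e:open} shows that $S_0,E_0,I_0,\gamma_2$ are positive in both epidemics when $\varepsilon$ and $\kappa$ are small. The death rate is a fraction $O(\kappa)$ of the removal rate, so $\gamma_1>0$ as well. In terms of the constants before rescaling,
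\[
I_0=(1-D_0)\,\frac{\sigma\dot x(0)}{k-bx(0)},\qquad\text{and so}\qquad \frac{\hat I_0}{I_0}\to\frac{\hat\sigma k}{\sigma\hat k}>M\quad\text{as }\varepsilon,\kappa\to0 .
\]
Choose a common value $0<\tilde I_0\le\min(I_0,\hat I_0)$. Then $\alpha/\hat\alpha=\hat I_0/I_0>M$. The death curves are different by Proposition~\ref{p:main}, because $d\ne\hat d$. \qed

\section{Appendix 3}

\subsection{Proof of Theorem~\ref{t:two}}

We use Khovanskii's theorem \cite{kh} in the following form. Let $f_1,\dots,f_r$ be analytic on $\R^2$, and suppose that the first partial derivatives of each $f_i$ are polynomials of degree at most $\nu$ in $f_1,\dots,f_i$. Such a list is called a Pfaffian chain. If $P_1,P_2$ are polynomials of degree at most $\nu$ in $f_1,\dots,f_r$, then the number of nondegenerate solutions of $P_1=P_2=0$ is bounded in terms of $r$ and $\nu$ alone.

In \eqref{e:two} put $p=\ell Z>0$, $w=1/p$ and $u=\int_0^tp$, so that $S=S(0)e^{-u}$. Since $\frac{d}{dt}(Z+Se)=\Gamma Z$,
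\[
u=\ell\Gamma^{-1}(Z+Se)+\text{const},\qquad D=\mu\Gamma^{-1}(Z+Se)+\text{const}.
\]
The vector $Z$ is bounded, because $\Gamma$ is stable and the forcing $-\dot Se$ is integrable. So $u$ increases to a finite limit $u_\infty$. We use $u$ as the independent variable. Then $dS/du=-S$ and $dt/du=w$.

If $\ell$ and $\ell\Gamma^{-1}$ are independent, then $Z$ and $D$ are affine in $(u,S,p)$. Hence $\dot p=F_0(u,S)+F_1(S)p$ with $F_0,F_1$ affine, and $dw/du=-w^3F_0-w^2F_1$.

If they are dependent, then $p$ is affine in $(u,S)$, and $dw/du$ is $w^2$ times an affine function of $S$. Choose a coordinate $\zeta$ of $Z$ such that $Z$ and $D$ are affine in $(u,S,\zeta)$. Then $d\zeta/du$ is a polynomial of degree at most two in $u,S,w,\zeta$.

Finally write $u=u_\infty v$ with $v=1/(1+e^{-s})$, $s\in\R$, so that $dv/ds=v(1-v)$. In both cases $v,S,w,\zeta,t$ is a Pfaffian chain in $s$ of degree at most six, with $\zeta$ omitted in the first case. Also $wD$ is a polynomial of degree at most two in this chain.

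For two epidemics we get a chain of length at most ten in $(s,\hat s)\in\R^2$. The simple positive zeros of $D-\hat D-\varepsilon$ correspond to the nondegenerate solutions of
\[
t-\hat t=0,\qquad w\hat w\,(D-\hat D-\varepsilon)=0 .
\]
So their number is at most an absolute constant $N'$.

Suppose that the analytic function $D-\hat D$ is not identically zero, and take $N$ consecutive zeros. It has the same sign on at least half of the gaps between them. For a small regular value $\varepsilon$ of that sign, $D-\hat D-\varepsilon$ has at least $N-1$ simple zeros. Thus $N\le N'+1$, and $N_*=N'+2$ works. \qed

\subsection{Proof of Theorem~\ref{t:three}}

\noindent\emph{Complete outbreaks.} Take $\sigma_1=\dots=\sigma_{n-1}=\gamma=1$ and $\beta>1$, and write $(Z_1,\dots,Z_n)=(E_1,\dots,E_{n-1},I)$. Every solution of
\begin{equation}\label{e:r}
\Bigl(\frac d{dt}+1\Bigr)^nr=1-e^{-\beta r}
\end{equation}
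gives a solution of the equations for $S$ and $Z$ in \eqref{e:model}, through $S=e^{-\beta r}$ and $Z_{n-i}=(\frac d{dt}+1)^i\dot r$. It satisfies $S+\sum_i Z_i+r=1$.

At $r=0$ the eigenvalue with largest real part is $\beta^{1/n}-1>0$, and it is simple. Its strong unstable manifold gives a solution with $r(-\infty)=0$ and all $Z_i>0$. Along this solution, or any solution with $r$ and all $Z_i$ positive, $Z\to0$ and $r$ increases to the positive root $r_\infty$ of $r=1-e^{-\beta r}$. Put
\[
y=r_\infty-r,\qquad S_\infty=1-r_\infty,\qquad \vartheta=(\beta S_\infty)^{1/n}\in(0,1).
\]
As $\beta\to\infty$ we have $r_\infty\to1$ and $\vartheta\to0$. As $\beta\downarrow1$ we have $r_\infty\to0$ and $\vartheta\to1$.

To start an epidemic at time $\tau$ with $R_0=D_0=0$, divide $S$ and $Z$ by $1-r(\tau)$ and multiply $\beta$ by the same number. By the choice of $\gamma_2$, its death curve can be made equal to
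\begin{equation}\label{e:Dn}
D(t)=D_\infty\Bigl(1-\frac{y(t+\tau)}{y(\tau)}\Bigr)
\end{equation}
for any sufficiently small $D_\infty>0$. As $\tau\to-\infty$, we have $S_0\to1$ and the proportion eventually infected tends to $r_\infty$.

\medskip
\noindent\emph{The tail.} Let $\omega=e^{2\pi i/n}$. For $0\le j<n$ put $\lambda_j=1-\vartheta\omega^j$ and $\zeta_j=\sum_{l=1}^n(\vartheta\omega^j)^{l-1}Z_l$. Then
\begin{equation}\label{e:zeta}
\dot\zeta_j=-\lambda_j\zeta_j+\beta(S-S_\infty)I,\qquad I=\frac1{n\vartheta^{n-1}}\sum_j\omega^j\zeta_j,\qquad y(t)=\int_t^\infty I .
\end{equation}
The $Z_l$ are local coordinates for \eqref{e:r} near the equilibrium $r_\infty$, and $S-S_\infty=O(|Z|)$ there. This equilibrium is a sink with eigenvalues $-\lambda_j$, so $|Z|=O(e^{-\lambda t})$ for every $\lambda<\lambda_0$.

The forcing term in \eqref{e:zeta} is positive and is $O(|Z|^2)$. Hence $e^{\lambda_0t}\zeta_0$ increases to a finite positive limit. Since the $Z_l$ are positive, it follows that $|Z|=O(e^{-\lambda_0t})$ and that the forcing is $O(e^{-2\lambda_0t})$.

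\medskip
\noindent\emph{The small outbreak.} Choose $\hat\beta$ so close to $1$ that $\hat r_\infty<\eta$ and $\operatorname{Re}\hat\lambda_j>2\hat\lambda_0$ for $j\ne0$. By \eqref{e:zeta},
\begin{equation}\label{e:small}
\frac{\hat y(t+\hat\tau)}{\hat y(\hat\tau)}=\hat C(\hat\tau)e^{-\hat\lambda_0t}+O(e^{-2\hat\lambda_0t}),
\end{equation}
where $\hat C(\hat\tau)$ is a positive constant times $e^{-\hat\lambda_0\hat\tau}/\hat y(\hat\tau)$. This function is continuous and tends to $\infty$ as $\hat\tau\to-\infty$. Fix $\hat\tau_0$ such that the conditions on the seed and on the final size hold for all $\hat\tau\le\hat\tau_0$.

\medskip
\noindent\emph{The large outbreak.} Choose $\beta$ so large that $r_\infty>1-\eta$ and $\vartheta<1/3$. Then $\lambda_0\le\operatorname{Re}\lambda_j<2\lambda_0$ for all $j$, so there are no resonances. Poincar\'e's theorem \cite{arnold} says that an analytic vector field near a nonresonant sink is analytically conjugate to its linear part. Thus there are local coordinates $w_j=\zeta_j+O(|Z|^2)$ with $\dot w_j=-\lambda_jw_j$. Consequently
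\begin{equation}\label{e:large}
\frac{y(t+\tau)}{y(\tau)}=\sum_jC_je^{-\lambda_jt}+O(e^{-2\lambda_0t}),
\end{equation}
where $C_{n-1}=\overline{C_1}$, and $C_j=0$ only if $w_j=0$. As above, $C_0\to\infty$ as $\tau\to-\infty$.

Take $\tau$ so negative that $C_0>\hat C(\hat\tau_0)$ and the conditions on the seed and on the final size hold. The flow to a large fixed time is a local diffeomorphism, and the set $\{w_1=0\}$ is nowhere dense. So an arbitrarily small change of the state at time $\tau$ makes $C_1\ne0$, while keeping these strict inequalities and the positivity of $r$ and $Z$.

\medskip
\noindent\emph{The crossings.} Choose $\hat\tau\le\hat\tau_0$ with $\hat C(\hat\tau)=C_0$. Multiply all rates of the small outbreak by $\lambda_0/\hat\lambda_0$, and use the same $D_\infty$ in \eqref{e:Dn} for both. The constant terms and the terms in $e^{-\lambda_0t}$ then cancel. Among the remaining terms of \eqref{e:small} and \eqref{e:large}, those with $j=1$ and $j=n-1$ decay most slowly. Hence
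\[
\hat D(t)-D(t)=2D_\infty|C_1|\,e^{-t\operatorname{Re}\lambda_1}\Bigl[\cos\Bigl(t\,\vartheta\sin\frac{2\pi}{n}+\arg C_1\Bigr)+o(1)\Bigr].
\]
Since $n\ge3$, the frequency is not zero. So the difference is not identically zero, and it vanishes at distance $o(1)$ from each large zero of the cosine. A common rescaling of time makes the limiting gap equal to $1$. Any common value $0<\tilde I_0\le\min(I_0,\hat I_0)$ completes the proof of (a).

For (b), rescale time so that $L=1$. On an interval of length one, $D-\hat D$ is an analytic function of time, of the rates and of the two starting states, and these range over a compact polytope. The fibres of a compact semianalytic set under a coordinate projection have a uniformly bounded number of connected components \cite{gabrielov}. So the number of isolated zeros on such an interval is bounded in terms of $n$. Covering $[0,LH]$ by unit intervals proves (b). \qed

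\end{document}
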